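# A Short Proof of the Polynomial Limit of Gaussian Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippert and Rifkin showed that Gaussian regularized least-squares (RLS), with bandwidth $\sigma\to\infty$ and regularization $\lambda=C\sigma^{-(2q+1)}$, converges on generic data to the least-squares polynomial of degree $q$. We give a short, elementary proof. Cutting one power series at degree $q$ produces a polynomial that nearly satisfies the least-squares equations, and the limit follows because those equations do not involve $\sigma$. The argument needs no genericity and gives the error $O(1/\sigma)$. Lippert and Rifkin's formula for the limiting point affinities follows by substitution. An exactly solvable example shows that the rate is sharp.

## 1 Introduction

In supervised learning one receives examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and must predict the labels of unseen points. RLS predicts with the solution of

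$$\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\lambda\|f\|_K^2,$$

where $\lambda>0$ and $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $K$. Writing $K$ also for the matrix with entries $K(x_i,x_j)$, the minimizer is [10]

$$f(x)=\sum_{i=1}^n c_iK(x_i,x),\qquad (K+n\lambda I)c=y. \tag{1}$$

Throughout, $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. The prediction at a test point $x_0$ is $f(x_0)=y^t(K+n\lambda I)^{-1}k$, where $k_i=K(x_i,x_0)$.

Lippert and Rifkin [7] determined the limit of this prediction when $\lambda=C\sigma^{-(2q+1)}$ and $\sigma\to\infty$. Their Theorem 1 gives the limit of the *point affinities* $(K+n\lambda I)^{-1}k$ for arbitrary data. It is proved by passing to an orthogonal polynomial basis and rescaling a block matrix, one degree at a time. Their Theorem 2 deduces that, for generic data, $f$ tends to the least-squares polynomial of degree $q$.

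Our approach avoids the asymptotics of the inverse matrix. The coefficients $c$ may diverge, so we expand $f$ in terms of the residual $n\lambda c=y-f(X)$. The degree-$m$ coefficients of the expansion are then, in essence, the degree-$m$ moments of the residual divided by $\lambda\sigma^{2m}$. For $m>q$ this divisor is large, so the *coefficients* are small, and $f$ is nearly a polynomial of degree $q$. For $m\le q$ the divisor is small, so the *moments* are small, and the residual is nearly orthogonal to such polynomials. These two properties characterize a least-squares fit. We turn this observation into a proof of both theorems of [7].

Two later treatments cover more general problems with heavier tools. Lippert and Rifkin [8] use epi-convergence and a value-based formulation of learning. Barthelmé et al. [1] rely on the limiting eigenvalues and eigenvectors of kernel matrices, obtained in [2]. For interpolation ($\lambda=0$), the subject goes back to Driscoll and Fornberg [5], and Schaback [9] identified the Gaussian limit on arbitrary nodes as the least interpolant of de Boor and Ron [4]. Closest in spirit to our argument is that of Karvonen and Särkkä [6], who also split the Gaussian series at one degree and obtain approximate moment equations. They work with $\lambda=0$ and unisolvent nodes, through worst-case error bounds in $\mathcal H$.

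## 2 Notation and definitions

Fix an integer $q\ge0$ and a constant $C>0$, and put $\lambda=C\sigma^{-(2q+1)}$. The training points are the rows of an $n\times d$ matrix $X$. They are arbitrary and may repeat.

**Definition 1 (polynomials).** $P$ is the space of real polynomials $h(x)=\sum_{|\alpha|\le q}h_\alpha x^\alpha$, in the usual multi-index notation, with the Euclidean norm on coefficients. The vectors $h(X)$ and $X^\alpha$ in $\mathbb R^n$ list the values of $h$ and of $x^\alpha$ at the training points. For $h,z\in P$, set

$$\langle h,z\rangle_m=\sum_{|\alpha|=m}\alpha!\,h_\alpha z_\alpha .$$

**Definition 2 (vanishing polynomials).** A *vanishing polynomial* is a nonzero $z\in P$ with $z(X)=0$.

In this notation the multinomial theorem gives, for every $a\in\mathbb R^n$,

$$\sum_{i=1}^n a_i\frac{(x_i\cdot x)^m}{m!}=\sum_{|\alpha|=m}\frac{a^tX^\alpha}{\alpha!}\,x^\alpha. \tag{2}$$

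## 3 Least-squares polynomials

Consider the following linear system in the unknowns $h\in P$ and $r\in\mathbb R^n$:

$$h(X)+r=y, \tag{3a}$$

$$r^tX^\alpha=0\quad\text{for all }|\alpha|\le q, \tag{3b}$$

$$\langle h,z\rangle_{\deg z}=0\quad\text{for all vanishing polynomials }z. \tag{3c}$$

Equations (3a) and (3b) are the normal equations in their classical augmented form [3]. They say that $h$ minimizes $\|y-h(X)\|$ over $P$, with residual $r$. Condition (3c), which we take from de Boor and Ron [4], breaks ties when there are several minimizers.

**Lemma 1.** *System (3) has at most one solution.*

*Proof.* By linearity we may take $y=0$. Then $r=-h(X)$ by (3a) and $r^th(X)=0$ by (3b), so $r=h(X)=0$. If $h$ were nonzero, it would be a vanishing polynomial with $\langle h,h\rangle_{\deg h}>0$, contrary to (3c). $\square$

Under the hypotheses of [7, Theorem 2], condition (3c) is empty. There, any $n$ distinct monomials give independent vectors $X^\alpha$, and the vectors with $|\alpha|\le q$ do not yet span $\mathbb R^n$. These vectors are therefore independent, so no vanishing polynomial exists and the least-squares polynomial is unique.

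## 4 Passing to the $\sigma\to\infty$ limit

**Theorem 1.** *For all $X$ and $y$, system (3) has a solution $(h,r)$, and as $\sigma\to\infty$,*

$$f(x)=h(x)+O(1/\sigma)$$

*uniformly on bounded sets. In particular, the RLS solution converges to a polynomial of minimal empirical error among those of degree at most $q$.*

*Proof.* Let $g(x)=e^{-\|x\|^2/2\sigma^2}$, and let $u_i=n\lambda c_i\,g(x_i)$ be the residual weighted by $g$. As in [7], factor $K(x_i,x)=g(x_i)g(x)e^{x_i\cdot x/\sigma^2}$. Then

$$f(x)=g(x)\sum_{m\ge0}\frac{1}{n\lambda\sigma^{2m}}\sum_{i=1}^n u_i\frac{(x_i\cdot x)^m}{m!}.$$

Let $p\in P$ be the sum of the terms with $m\le q$, without the factor $g(x)$. By (2),

$$u^tX^\alpha=n\lambda\sigma^{2|\alpha|}\,\alpha!\,p_\alpha\qquad(|\alpha|\le q). \tag{4}$$

Put $M=\|p\|+\|u\|$ and take $\sigma\ge1$. We check that $(p,u)$ satisfies each equation of (3) up to an error $O(M/\sigma)$, with constants independent of $\sigma$, $y$ and $c$.

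*Equation (3a).* For $m>q$ we have $n\lambda\sigma^{2m}\ge nC\sigma$. The terms omitted from $p$ therefore total at most $(nC\sigma)^{-1}\sum_i|u_i|e^{|x_i\cdot x|}$ in absolute value. Since $g=1+O(\sigma^{-2})$ on bounded sets, on such sets

$$f(x)=p(x)+O(M/\sigma). \tag{5}$$

By (1), $f(x_i)+u_i/g(x_i)=y_i$. Hence $p(X)+u=y+O(M/\sigma)$.

*Equation (3b).* For $|\alpha|\le q$ we have $n\lambda\sigma^{2|\alpha|}\le nC/\sigma$, so (4) gives $u^tX^\alpha=O(M/\sigma)$.

*Equation (3c).* If $z$ is a vanishing polynomial of degree $m$, then (4) gives

$$0=\frac{u^tz(X)}{n\lambda\sigma^{2m}}=\sum_{j\le m}\sigma^{2(j-m)}\langle p,z\rangle_j=\langle p,z\rangle_m+O(M/\sigma^2).$$

Since $P$ is finite-dimensional, finitely many of the equations (3c) imply the rest. Keep only those, and let $L$ be the matrix and $\ell$ the right-hand side of system (3). Neither depends on $\sigma$, and we have shown that

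$$L(p,u)=\ell+O(M/\sigma). \tag{6}$$

By Lemma 1, $L$ is injective, so it has a left inverse $L^+$. Define $(h,r)=L^+\ell$. Applying $L^+$ to (6) gives

$$(p,u)=(h,r)+O(M/\sigma).$$

Taking norms, $M\le\|h\|+\|r\|+O(M/\sigma)$, so $M$ stays bounded as $\sigma\to\infty$. Thus $(p,u)=(h,r)+O(1/\sigma)$. Letting $\sigma\to\infty$ in (6) shows that $(h,r)$ solves (3), and (5) gives $f=h+O(1/\sigma)$. $\square$

## 5 The point affinities

The polynomial limit is now proved. It remains to recover the formula in [7, Theorem 1], whose statement needs some more notation.

Let $V_{\le m}=\operatorname{span}\{X^\alpha:|\alpha|\le m\}$, with $V_{\le-1}=\{0\}$. Let the columns of $B_m$ be an orthonormal basis, possibly empty, of the orthogonal complement of $V_{\le m-1}$ in $V_{\le m}$. With $\odot m$ denoting the entrywise $m$th power, put

$$A_{mj}=\frac1{m!}B_m^t(XX^t)^{\odot m}B_j,\qquad b_m=\frac1{m!}B_m^t(Xx_0^t)^{\odot m}.$$

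These are the quantities $A^{(m)}_{mj}$ and $b^{(m)}_m$ of [7].

**Theorem 2.** *For all $X$ and $x_0$, the limit $v=\lim_{\sigma\to\infty}(K+n\lambda I)^{-1}k$ exists. It equals $\sum_{j\le q}B_jw_j$, where $(w_0,\dots,w_q)$ is the unique solution of*

$$\sum_{j\le m}A_{mj}w_j=b_m\qquad(0\le m\le q). \tag{7}$$

*Proof.* By Theorem 1, $y^t(K+n\lambda I)^{-1}k$ converges for every $y$. So $v$ exists, and

$$y^tv=h(x_0)\quad\text{whenever }(h,r)\text{ solves (3) for }y. \tag{8}$$

We substitute two kinds of labels into (8).

First, if $y\perp V_{\le q}$, then $(0,y)$ solves (3), so $y^tv=0$. Hence $v\in V_{\le q}$, and we may write $v=\sum_{j\le q}B_jw_j$.

Second, let $a$ be a column of $B_m$ with $m\le q$, and let $h$ be the homogeneous polynomial (2). Then $(h,0)$ solves (3) for $y=h(X)$. Indeed, only (3c) with $\deg z=m$ needs checking, and since $a\perp V_{\le m-1}$,

$$\langle h,z\rangle_m=\sum_{|\alpha|=m}z_\alpha\,a^tX^\alpha=a^tz(X)=0.$$

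As $h(X)\in V_{\le m}$, equation (8) becomes $\sum_{j\le m}h(X)^tB_jw_j=h(x_0)$. This is the row of (7) belonging to $a$, because $h(X)^t=a^t(XX^t)^{\odot m}/m!$ and $h(x_0)=a^t(Xx_0^t)^{\odot m}/m!$.

For uniqueness, let $a=B_m\xi\ne0$. By (2), $\xi^tA_{mm}\xi=\sum_{|\alpha|=m}(a^tX^\alpha)^2/\alpha!$. This is positive, since otherwise $a$ would be orthogonal to $V_{\le m}$, which contains it. So the triangular system (7) has invertible diagonal blocks. $\square$

Equation (8) is the conclusion of [7, Theorem 2] in its original form, now without the genericity hypothesis.

## 6 Verification on an example

Write $x=(s,t)$ and take the four training points $(\pm1,\pm1)$. Give $(1,1)$ the label $4$ and the other points the label $0$, so that $y$ lists the values of $1+s+t+st$.

Put $\tau=e^{-2/\sigma^2}$. The value vectors of $1$, $s+t$ and $st$ are eigenvectors of $K$, with eigenvalues $(1+\tau)^2$, $1-\tau^2$ and $(1-\tau)^2$. Solving (1) gives

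$$f=4e^{-\frac{s^2+t^2+2}{2\sigma^2}}\left[\frac{\cosh\frac{s}{\sigma^2}\cosh\frac{t}{\sigma^2}}{(1+\tau)^2+4\lambda}+\frac{\sinh\frac{s+t}{\sigma^2}}{1-\tau^2+4\lambda}+\frac{\sinh\frac{s}{\sigma^2}\sinh\frac{t}{\sigma^2}}{(1-\tau)^2+4\lambda}\right].$$

Hence, on bounded sets and uniformly in $\lambda>0$,

$$f=\frac1{1+\lambda}+\frac{s+t}{1+\lambda\sigma^2}+\frac{st}{1+\lambda\sigma^4}+O(\sigma^{-2}). \tag{9}$$

With $\lambda=\sigma^{-(2q+1)}$, the limits and leading errors are as follows.

| $q$ | limit $h$ | $\lim\sigma(f-h)$ |
|---|---|---|
| $0$ | $1$ | $s+t-1$ |
| $1$ | $1+s+t$ | $st-s-t$ |
| $2$ | $1+s+t+st$ | $-st$ |

Each limit is a least-squares polynomial, and the last column shows that the rate in Theorem 1 cannot be improved. For $q=2$ there are many least-squares polynomials, because $s^2-1$ and $t^2-1$ vanish on the data. Condition (3c) selects the one with no $s^2$ or $t^2$ term, in agreement with the table.

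## 7 Discussion

The route to the polynomial limit in [7] has four stages:

1. Build a graded orthogonal basis and find the block structure of the matrices $(XX^t)^{\odot m}$ in it.
2. Prove and apply a limit lemma for block systems with a separate scale for each degree.
3. Convert the limiting triangular system into moment conditions, using genericity.
4. Transpose those conditions to identify the prediction function.

The proof of Theorem 1 replaces these stages with the identity (4) and Lemma 1. Its tools are the exponential series, the multinomial theorem and a left inverse of one fixed matrix. It also needs neither the variational convergence theory of [8] nor the spectral asymptotics of [1, 2]. The bases $B_m$ appear in Section 5 only because the formula recovered there is stated in terms of them.

The form of $\lambda$ entered through just two inequalities, one for $m>q$ and one for $m\le q$. For an arbitrary nonzero $\lambda=\lambda(\sigma)$, set

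$$\varepsilon=|\lambda|\sigma^{2q}+\frac1{|\lambda|\sigma^{2q+2}}\ \ge\ \frac2\sigma .$$

The same estimates hold with $O(M\varepsilon)$ in place of $O(M/\sigma)$. So whenever $\varepsilon\to0$, we have $f=h+O(\varepsilon)$ and Theorem 2 holds unchanged. This covers even negative $\lambda$, with $f$ defined by (1). In that case, taking $y=0$ gives $M=O(M\varepsilon)$ for every solution $c$, which forces $c=0$ and shows that $K+n\lambda I$ is invertible for large $\sigma$.

For positive $\lambda$, the condition $\varepsilon\to0$ cannot be weakened in general. By (9), the example converges to its linear fit exactly when $\lambda\sigma^2\to0$ and $\lambda\sigma^4\to\infty$. The exponent $2q+1$ chosen by Lippert and Rifkin is the one that balances the two terms of $\varepsilon$.

## References

1. Barthelmé, Amblard, Tremblay, and Usevich. Gaussian process regression in the flat limit. *Annals of Statistics*, 51(6), 2023. arXiv:2201.01074.
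2. Barthelmé and Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42(1), 2021. arXiv:1910.14067.
3. Björck. *Numerical Methods for Least Squares Problems*. SIAM, 1996.
4. de Boor and Ron. The least solution for the polynomial interpolation problem. *Mathematische Zeitschrift*, 210:347–378, 1992.
5. Driscoll and Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43:413–422, 2002.
6. Karvonen and Särkkä. Worst-case optimal approximation with increasingly flat Gaussian kernels. *Advances in Computational Mathematics*, 46, 2020. arXiv:1906.02096.
7. Lippert and Rifkin. Asymptotics of Gaussian regularized least-squares. MIT AI Memo 2005-030, CBCL Memo 257, 2005. Also in *Advances in Neural Information Processing Systems*, volume 18. Theorem numbers refer to the memo.
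8. Lippert and Rifkin. Infinite-$\sigma$ limits for Tikhonov regularization. *Journal of Machine Learning Research*, 7:855–876, 2006.
9. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constructive Approximation*, 21:293–317, 2005.
10. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
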